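\documentclass[a4paper,11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\providecommand{\cov}{\mathrm{cov}}
\providecommand{\tr}{\mathrm{tr}}
\providecommand{\pr}{\mathrm{pr}}
\providecommand{\Sd}{S_{dec}}

\begin{document}

\title{Robust covariance plug-in methods beyond block independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust scatter matrix can stand in for the covariance matrix only if it has the structure on which the method at hand relies. Nordhausen and Tyler showed that symmetrized scatter matrices are block diagonal at random vectors with independent blocks. This is not enough when the latent variables outnumber the observed ones, and symmetrized $M$-estimators then fail. We give a construction which turns any positive definite scatter functional into one having the structure of the covariance matrix in every linear model with independent sources, whatever their number, skewness or tails. It preserves weak continuity and bounded sensitivity to contamination, and yields a breakdown point of at least $0.366$ in every dimension. Valid plug-in methods follow for factor analysis, instrumental variables and graphical models with hidden variables. We also show that, in three or more dimensions, a scatter functional which vanishes for all independent pairs of components has breakdown point zero at the normal distribution.\\

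\noindent \textbf{Keywords}: Breakdown point; Characteristic function; Factor analysis; Graphical model; Independence property; Scatter matrix.
\end{abstract}

\section{Introduction}

Consider a $p$-variate random vector generated by independent sources,
\begin{equation}\label{model}
x=\mu+A_1s_1+\cdots+A_ks_k ,
\end{equation}
where $s_1,\ldots,s_k$ are independent non-constant random vectors of dimensions $p_1,\ldots,p_k$, and $A_i$ is an arbitrary $p\times p_i$ matrix. When second moments exist,
\[
\cov(x)=A_1\cov(s_1)A_1^T+\cdots+A_k\cov(s_k)A_k^T .
\]
Many multivariate methods use only the form of this identity. The zeros and the rank constraints which it imposes identify regression slopes, factor loadings and missing edges in a graph. If such a method is to be made robust by plugging in a scatter matrix, then that matrix must obey the same constraints.

Nordhausen and Tyler (2015) showed that common robust scatter matrices need not do so. Extending a result of Oja, Sirki\"a and Eriksson (2006), they also gave a remedy: any scatter functional applied to pairwise differences is block diagonal when $x$ has independent blocks (their Theorem 2 and Corollary 1). By equivariance, this settles model (\ref{model}) when the matrix $(A_1,\ldots,A_k)$ is square and nonsingular. The remedy can be combined with a high breakdown point (Roelant, Van Aelst and Croux, 2009), and D\"umbgen, Pauly and Schweizer (2015) give a general theory of symmetrized $M$-functionals.

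In factor analysis, measurement error models and graphical models with hidden variables, though, $p_1+\cdots+p_k>p$. Nordhausen and Tyler asked whether a scatter matrix other than the covariance matrix can reproduce the factor analysis decomposition. Virta (2018, revised version) closed the obvious route. He proved that, up to a constant factor, the covariance matrix is the only additive scatter functional which is Wasserstein continuous at the normal distributions.

In this paper we show that the form of the identity can be kept without additivity. The main result, Theorem~\ref{main}, extends the theorem of Nordhausen and Tyler from square nonsingular models to all models (\ref{model}), with a robust functional in place of the symmetrized one. Theorem~\ref{pairwise} shows that the natural next step, a zero entry for every independent pair of components, is incompatible with robustness. This proves, for robust functionals, a conjecture in Section 3.3 of their paper.

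Our starting point comes from signal processing. Hessians of the logarithm of the characteristic function are known to have the required form; see Yeredor (2000), Comon and Rajih (2006), Goyal, Vempala and Xiao (2014) and Podosinnikova et al.\ (2019). These Hessians are in general neither positive definite nor robust, and they may fail to exist without moments. The work here lies in removing these defects while keeping the form and affine equivariance. Characteristic functions have been used for robust univariate scale by Markatou, Horowitz and Lenth (1995), and substitutes for the covariance matrix in square heavy-tailed mixing models are studied by Anderson et al.\ (2015).

Section~\ref{sec:scatter} fixes the notation and section~\ref{sec:indep} contains the main results. These are applied to independent components and factor analysis (section~\ref{sec:fa}), regression (section~\ref{sec:reg}) and graphical models (section~\ref{sec:graph}). Section~\ref{sec:comp} comments on computation. All proofs are in the appendix.

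\section{Scatter matrices and robustness}\label{sec:scatter}

We write $V(x)$ or $V(P)$ for the value of a functional at the distribution $P$ of $x$. Throughout, $z=x-x'$, where $x'$ is an independent copy of $x$.

\begin{definition}
A scatter functional is a map $V$ from an affine invariant class of distributions on $\Re^p$ to the symmetric positive semi-definite matrices, such that $V(Ax+b)=AV(x)A^T$ for all nonsingular $A$ and all $b$. If the equality is required only up to a positive factor, $V$ is a shape functional. The symmetrized version of $V$ is $V_{sym}(x)=V(z)$.
\end{definition}

The breakdown point $\varepsilon^*(V,P)$ is the supremum of those $\varepsilon$ for which $V$ exists, with eigenvalues bounded away from zero and infinity, on the set of all distributions $(1-\varepsilon)P+\varepsilon H$. It is zero if there is no such $\varepsilon$. For this purpose shape functionals are scaled to have determinant one.

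We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix and for the total variation norm of a signed measure, and $\succeq$ for the positive semi-definite order. The positive part of a number $a$ is $a_+$, and $\lambda_+(M)$ is the positive part of the smallest eigenvalue of $M$.

\section{Independence}\label{sec:indep}

\subsection{The decomposition property and a counterexample}

\begin{definition}\label{decdef}
A scatter functional $V$ has the decomposition property if, whenever $V(x)$ exists and for every representation (\ref{model}) of $x$,
\begin{equation}\label{dec}
V(x)=A_1D_1A_1^T+\cdots+A_kD_kA_k^T
\end{equation}
for some symmetric matrices $D_i$, which can be taken to be positive numbers when $p_1=\cdots=p_k=1$.
\end{definition}

The block independence property of Nordhausen and Tyler is the case $(A_1,\ldots,A_k)=I_p$ of (\ref{dec}). The decomposition property also gives zeros for pairs of variables which do not lie in separate independent blocks.

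\begin{lemma}\label{linpair}
Let $V$ have the decomposition property and let $x$ follow (\ref{model}) with any number of univariate sources. If $V(x)$ exists and $x_j$ and $x_l$ are independent, then $V_{jl}(x)=0$.
\end{lemma}

The usual symmetrized functionals do not have this property.

\begin{proposition}\label{symfail}
Let $p\ge3$, and let $V$ be a symmetrized scatter or shape functional with a positive breakdown point at $N_p(0,I_p)$ which satisfies
\[
E\{w(z^TV^{-1}z)\,zz^T\}\propto V .
\]
Here $w\ge0$ is continuous on $(0,\infty)$ and not identically zero, and $rw(r)$ is bounded. Then $V$ does not have the decomposition property. It fails in a model with $p+2$ univariate sources.
\end{proposition}

Estimating equations of this type are satisfied by the symmetrized Cauchy and Huber $M$-functionals and by symmetrized biweight $S$-functionals. They are also satisfied by D\"umbgen's shape matrix, whose breakdown point at the normal distribution is $1-(1-1/p)^{1/2}$ (D\"umbgen and Tyler, 2005).

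\subsection{A replacement for symmetrization}

Let $\phi$ be the characteristic function of $x$, and put $\psi=-\log|\phi|^2$. Fix a smooth, spherically symmetric and radially non-increasing probability density supported in $|u|\le1/2$, and let $\eta$ be its convolution with itself. For a $p$-vector $t$ and a nonsingular $p\times p$ matrix $B$, set
\[
m(t,B)=\min_{|u|\le1}|\phi(t+Bu)|,\qquad
N(t,B)=\int\psi(t+Bu)\,\nabla^2\eta(u)\,du ,
\]
the latter being defined when $m(t,B)>0$. Thus $B^{-T}NB^{-1}$ is the Hessian at $t$ of a smoothed version of $\psi$, and no derivative of $\psi$ is needed. We also set
\[
\kappa_b(B)=E\min\{2,|B^T(x-b)|\},\qquad \kappa(B)=\inf_b\kappa_b(B),
\]
\[
T(B)=\lim_{\rho\downarrow0}\int_\rho^1N(0,sB)\,\frac{ds}{s},
\]
the last being defined when $\kappa(B)<1$. The two building blocks are
\[
M(t,B)=m^2N,\qquad U(B)=(1-\kappa)_+^2\,T ,
\]
each taken to be zero when its scalar factor is zero.

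\begin{lemma}\label{blocks}
The limit $T(B)$ exists whenever $\kappa(B)<1$. For fixed $(t,B)$, each of $M$, $U$ and $\kappa$ is a bounded and weakly continuous function of $P$, and is Lipschitz in total variation. The bounds and the Lipschitz constants depend only on $p$ and $\eta$.
\end{lemma}

Now let $S$ be any scatter functional, and suppose that $S=S(x)$ is positive definite. Let $E_S$ denote expectation when $t$ and the columns of $B$ are independent $N_p(0,S^{-1})$ vectors, and put $\Delta=\det(B^TSB)$. Define
\[
V_1=E_S\{\Delta\,\lambda_+(M)\,B^{-T}MB^{-1}\},
\]
\[
V_0=\tau^{-1}E_S\{\Delta\,B^{-T}UB^{-1}\},\qquad
\tau=E_S\left\{\frac{\Delta\,(1-\kappa)_+^2}{1+\tr(B^TSB)}\right\}.
\]
The matrix $V_1$ averages those smoothed Hessians which are positive definite. Its coefficients $D_i$ in (\ref{dec}) may be negative, and the role of $V_0$ is to correct this. Let $\nu$ be the smallest non-negative number with $V_0\succeq-\nu V_1$, and define
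\begin{equation}\label{Sdec}
\Sd(x)=c_0\left(V_1+\frac{K}{1+2K\nu}\,V_0\right).
\end{equation}
The constant $K>0$ depends only on $p$ and $\eta$ and is specified in the proof. The constant $c_0>0$ is arbitrary, and can be chosen to give $I_p$ at $N_p(0,I_p)$.

\begin{theorem}\label{main}
Let $S$ be any scatter functional. On the class of distributions at which $S$ exists and is positive definite, $\Sd$ is a well-defined, positive definite scatter functional with the following properties.
\begin{enumerate}
\item $\Sd$ has the decomposition property.
\item If $P_n\to P$ weakly and $S(P_n)\to S(P)$, then $\Sd(P_n)\to\Sd(P)$.
\item For each $P$ there is a constant $C$ such that
\[
\|\Sd(Q)-\Sd(P)\|\le C\{\|S(Q)-S(P)\|+\|Q-P\|\}
\]
whenever the term in braces is sufficiently small.
\item If $P$ has a density, then $\varepsilon^*(\Sd,P)\ge\min\{\varepsilon^*(S,P),(\sqrt3-1)/2\}$.
\end{enumerate}
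\end{theorem}

For a concrete choice of $S$, let $\mathcal P$ be the class of distributions with $\pr(t^Tz=0)<1/4$ for all $t\ne0$. It contains every distribution with a density, and the empirical distribution of any $n>4p$ points in general position. On $\mathcal P$ define $S$ by
\begin{equation}\label{pilot}
S^{-1}=\frac{\int tt^T\{g(t)-1/4\}_+\,dt}{\int\{g(t)-1/4\}_+\,dt},\qquad g(t)=E\exp\{-(t^Tz)^2\}.
\end{equation}
The threshold $1/4$ plays the same part as in $S$-estimators based on pairwise differences.

\begin{corollary}\label{concrete}
With $S$ given by (\ref{pilot}), $\Sd$ is positive definite and weakly continuous on $\mathcal P$, and has the decomposition property. At each $P\in\mathcal P$, its bias under contamination of size $\varepsilon$ is $O(\varepsilon)$, uniformly in the contaminating distribution. At each $P$ with a density, its breakdown point is at least $(\sqrt3-1)/2>0.366$, for every $p$.
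\end{corollary}

By weak continuity, the sample version is strongly consistent at every $P\in\mathcal P$. No moments or symmetry are required.

\subsection{Pairwise independence}

Say that $V$ has the \emph{pairwise independence property} if $V_{jl}(x)=0$ whenever $V(x)$ exists and $x_j$ and $x_l$ are independent, whether or not $x$ follows a linear model with univariate sources. Nordhausen and Tyler conjectured that only the covariance matrix has this property.

Some qualification is needed. For $p=2$ every symmetrized functional has the property. For any $p$, the covariance matrix can be replaced by another scatter functional at those distributions which have no independent pair of linear forms. The substantive question is whether a robust functional can have the property when $p\ge3$.

\begin{theorem}\label{pairwise}
Let $p\ge3$, and let $V$ be a scatter or shape functional with the pairwise independence property.
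\begin{enumerate}
\item Let $P$ be any distribution with a density under which $x_1$ and $x_2$ are independent. For every real $\beta$ and every $0<\varepsilon<1$ there is a distribution $Q$, not depending on $V$, with $\|Q-P\|\le2\varepsilon$ and
\[
V_{23}(Q)=\beta\,V_{22}(Q)
\]
if $V(Q)$ exists. It has a density, and it has finite moments of every order for which $P$ has them.
\item If $P=N_p(0,I_p)$, then $Q$ can be taken to be of the form $(1-\varepsilon)P+\varepsilon H$. Hence $\varepsilon^*(V,P)=0$.
\item There is a distribution with a density, not depending on $V$, at which $V$ is singular or does not exist.
\end{enumerate}
\end{theorem}

Thus, near any density having an independent pair, the plug-in slope $V_{23}/V_{22}$ can be forced to take any value. The proof of part 3 uses the fact that three variables with given marginal distributions can add up to different constants. This was found by Chen and Shepp (1983), and we use the explicit example of Puccetti et al.\ (2019).

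\section{Independent components and factor analysis}\label{sec:fa}

In this section and the next two, $V$ is a positive definite scatter functional with the decomposition property, such as that of Corollary~\ref{concrete}, and it is assumed to exist at the vector in question.

Let $x=As$, where $A$ is $p\times k$ and $s$ has independent components. Then $V(x)=ADA^T$ with $D$ a positive diagonal matrix, so that $V(x)^{-1/2}AD^{1/2}$ has orthonormal rows. Whitening by $V$ therefore has the same effect as classical whitening, even if $k>p$. The factor model is a special case.

\begin{corollary}\label{fa}
Let $x=\mu+\Lambda f+\epsilon$, where the components of $f$ and $\epsilon$ are non-constant and mutually independent. Then
\[
V(x)=\Lambda D_f\Lambda^T+D_\epsilon
\]
with $D_f$ and $D_\epsilon$ positive diagonal matrices.
\end{corollary}

So $V(x)$ has an exact factor structure, whose loadings are those of the model with the factors rescaled. We do not claim that $D_f=V(f)$ or $D_\epsilon=V(\epsilon)$. This is why there is no conflict with Virta's theorem, and a factor analysis of $V(x)$ does not need these equalities.

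\section{Observational regression}\label{sec:reg}

\begin{corollary}\label{iv}
Let $y=\alpha+\mathcal B^Tx+\epsilon$, where $(x^T,\epsilon^T)^T$ follows (\ref{model}). Let $w$ be a subvector of $x$ such that no source enters both $w$ and $\epsilon$. Then the blocks of $V$ at $(x^T,y^T)^T$ satisfy $V_{wy}=V_{wx}\mathcal B$.
\end{corollary}

For $w=x$ this is the conclusion of Theorem 3 of Nordhausen and Tyler (2015). In general some explanatory variables may depend on the error. Components of $w$ which do not enter the regression then serve as instruments, and the corollary gives the usual instrumental variable equations.

For example, suppose that a latent variable $f$ is measured twice, as $x_1=f+\epsilon_1$ and $x_2=f+\epsilon_2$, and that $y=\beta f+\epsilon_3$, with the four sources independent and non-constant. At $(x_1,x_2,y)^T$ we have $V_{12}>0$ and $V_{23}/V_{12}=\beta$, however skewed or heavy-tailed the sources are.

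\section{Graphical models}\label{sec:graph}

Theorem 4 of Nordhausen and Tyler (2015) gives a zero plug-in partial correlation for two variables which depend linearly on all the remaining ones. It applies to $V$, since $V$ has the block independence property. The next result allows hidden variables and arbitrary conditioning sets.

\begin{corollary}\label{dag}
Let $v=\Gamma v+\epsilon$ be a linear structural equation model on a directed acyclic graph, with independent non-constant univariate errors, and let $x$ be any subvector of $v$. Then $V(x)$ is the covariance matrix of $x$ in a Gaussian model with the same coefficients $\Gamma$ and positive error variances. In particular, if two components of $x$ are d-separated by a set of other components of $x$, then their partial correlation given that set, computed from $V(x)$, is zero.
\end{corollary}

\section{Computational aspects}\label{sec:comp}

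The sample version of $\Sd$ is obtained by using the empirical distribution throughout. For each $(t,B)$, the matrices $M$ and $U$ are integrals of functions of the empirical characteristic function, which costs $O(np)$ operations per frequency, multiplied by weights involving two minimizations. The outer expectations lend themselves to simulation. At the population level each draw of $(t,B)$ already has the linear form (\ref{dec}), so that simulating them does not disturb that form. The inner integrals are $p$-dimensional, however. We make no claim that the procedure is fast, and we have not studied it numerically.

\section{Discussion}

Block independence is not the limit of what a robust scatter matrix can achieve. The constraints implied by linear models with independent sources can all be kept at once, by a single weakly continuous functional whose breakdown point does not deteriorate with the dimension. The zeros implied by pairwise independence alone cannot.

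Three questions remain. First, symmetrized $S$-estimators attain breakdown point $1/2$ with block independence, and we do not know whether $1/2$ is attainable with the decomposition property. Second, the $D_i$ have been shown to be positive only when all the sources are univariate. For vector sources they are symmetric, which suffices for the zeros and the rank constraints. Third, the limiting distribution and the efficiency of the sample version are unknown. They will depend on the weights, which were chosen here to keep the proofs simple.

\section*{Appendix: Proofs}

Let $e_j$ denote the $j$th unit vector. The density $\eta$ is smooth, spherically symmetric and supported in the unit ball, and its Fourier transform $\hat\eta$ takes values in $[0,1]$. Its univariate marginal $\eta_1$ is symmetric and unimodal, being the convolution of two such densities. Hence $\chi(y)=-\eta_1'(y)/y$ is smooth, non-negative, supported in $[-1,1]$ and not identically zero.

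For $F$ continuous on $[-1,1]$, a unit vector $v$ and $0<\rho<1$,
\begin{align}
\int F(v^Tu)\nabla^2\eta(u)\,du&=vv^T\int F(y)\eta_1''(y)\,dy,\label{ridge}\\
\int_\rho^1\int F(sy)\eta_1''(y)\,dy\,\frac{ds}{s}&=\int\{F(y)-F(\rho y)\}\chi(y)\,dy.\label{scale}
\end{align}
For (\ref{ridge}), rotate $v$ to $e_1$ and integrate out the other coordinates. For (\ref{scale}) with smooth $F$, differentiate $\int F(sy)\chi(y)\,dy$ in $s$ and integrate by parts, using $(y\chi)'=-\eta_1''$. The general case follows by uniform approximation.

\subsection*{Proof of Lemma~\ref{linpair}}

The Darmois--Skitovich theorem (Kagan, Linnik and Rao, 1973, Chapter 3) states that if two linear forms in independent variables are independent, then every variable with non-zero coefficients in both is normal. Let $g$ be the centred sum of those terms of (\ref{model}) which enter both $x_j$ and $x_l$. Then $g$ is a normal vector.

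The joint characteristic function of $(x_j,x_l)$ is that of $(g_j,g_l)$ multiplied by a function of each argument separately. As it factorizes, and all the factors are non-zero near the origin, $\cov(g_j,g_l)=0$. Now $g$ is the sum of the independent vectors $E(g\mid g_j)$ and $g-E(g\mid g_j)$. The first has zero $l$th component and the second has zero $j$th component. Thus $x$ has a representation (\ref{model}) in which each $A_i$ has a zero $j$th row or a zero $l$th row, and (\ref{dec}) gives $V_{jl}(x)=0$.

\subsection*{Proof of Proposition~\ref{symfail}}

For $R>1$ let
\[
x=g+b_1(Re_1+e_2)+b_2(Re_1-e_2),
\]
where $g\sim N_p(0,I_p)$, the $b_i$ are Bernoulli variables with parameter $q>0$, and all three are independent. Fix $q$ so that $1-(1-q)^2$ is below the breakdown point. The eigenvalues of $V(x)$ are then bounded away from zero and infinity, uniformly in $R$. The distribution of $z$ is invariant under sign changes of its components, and so $V(x)=\mathrm{diag}(v_1,\ldots,v_p)$.

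Put $c_1=R^{-1}e_1+e_2+e_3$ and $c_2=-R^{-1}e_1+e_2-(1-R^{-2})e_3$. These vectors are orthogonal, and hence $c_1^Tx=c_1^Tg+2b_1$ and $c_2^Tx=c_2^Tg-2b_2$ are independent. If $V$ had the decomposition property, Lemma~\ref{linpair} and equivariance would give $c_1^TV(x)c_2=0$, that is, $v_2-v_3=(v_1-v_3)/R^2$.

Let $R\to\infty$ along a sequence on which $V(x)$ converges. The limit has $v_2=v_3$. The proportionality constant in the estimating equation is $E\{rw(r)\}/p$, where $r=z^TV^{-1}z$, and so it is bounded. Therefore
\begin{equation}\label{contra}
E\{(z_2^2-z_3^2)\,w(z^TV^{-1}z)\}\to0 .
\end{equation}
The integrand is uniformly bounded. Condition on $\sigma_i=b_i-b_i'$, $i=1,2$, and use dominated convergence.

If $\sigma_1+\sigma_2\ne0$, then $|z_1|\to\infty$ while $z_2$ and $z_3$ do not depend on $R$, and the conditional limit is zero. If $\sigma_1=\sigma_2=0$, it is zero by the symmetry between $z_2$ and $z_3$. In the remaining case, which has positive probability, $z\sim N_p(\pm2e_2,2I_p)$. Write $(z_2,z_3)=\varrho(\cos\theta,\sin\theta)$. The limiting weight does not depend on $\theta$. Given $\varrho$ and the other components, $\theta$ has density proportional to $\exp(\pm\varrho\cos\theta)$. The integral of $\cos(2\theta)\exp(\pm\varrho\cos\theta)$ over a period is $2\pi$ times the modified Bessel function of order two at $\varrho$, which is positive. The conditional limit is thus positive, contradicting (\ref{contra}).

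\subsection*{Proof of Lemma~\ref{blocks}}

In this proof $C$ denotes constants depending only on $p$ and $\eta$.

The function $(m,a)\mapsto m^2\log a$, set to zero for $m=0$, is bounded and Lipschitz on the convex set $0\le m\le a\le1$. Hence $\|M\|\le C$ and
\[
\|M_P-M_Q\|\le C\max_{|u|\le1}|\phi_P(t+Bu)-\phi_Q(t+Bu)| .
\]
The maximum is at most $\|P-Q\|$, and weak convergence implies locally uniform convergence of characteristic functions. This proves the claims for $M$. Those for $\kappa$ hold since the functions $\min\{2,|B^T(\cdot-b)|\}$ are bounded by $2$ and Lipschitz, uniformly in $b$.

Suppose that $\kappa_b<1$, and let $y=B^T(x-b)$. Then $|1-\phi_y(u)|\le\kappa_b$ for $|u|\le1$. So $m(0,sB)>0$ for $0<s\le1$, and uniformly on the unit ball
\begin{equation}\label{logseries}
\psi(Bu)=2\sum_{j\ge1}j^{-1}\,\mathrm{Re}\{1-\phi_y(u)\}^j .
\end{equation}
For bounded continuous $f$ define $Lf(\xi)=f(\xi)-Ef(\xi+y)$. Let $\mathcal F$ be the space of Fourier transforms of finite complex measures on the closed unit ball, with the supremum norm. The operator $L$ maps $\mathcal F$ into itself. Bernstein's inequality (Boas, 1954, Chapter 11) states that an entire function of exponential type at most one which is bounded on the real line satisfies $\sup|f'|\le\sup|f|$ there. Applied along lines, it gives
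\[
|f(\xi+y)-f(\xi)|\le\min(2,|y|)\sup|f|,\qquad f\in\mathcal F .
\]
Thus $L$ has norm at most $\kappa_b$ on $\mathcal F$.

Define
\[
h(\xi)=\frac{\xi\xi^T}{|\xi|^2}\int\{1-\cos(|\xi|a)\}\chi(a)\,da,\qquad h(0)=0 ,
\]
which is bounded and continuous. By (\ref{ridge}) and (\ref{scale}),
\[
h_\rho(\xi):=\int_\rho^1\int\{1-\cos(s\,u^T\xi)\}\nabla^2\eta(u)\,du\,\frac{ds}{s}=h(\xi)-h(\rho\xi).
\]
The entries of $h_\rho$ therefore belong to $\mathcal F$ and are bounded uniformly in $\rho$, and $h_\rho\to h$ pointwise as $\rho\to0$. For $j\ge1$, applying $L^j$ to $1-\cos(u^T\xi)$ and setting $\xi=0$ gives $-\mathrm{Re}\{1-\phi_y(u)\}^j$. So (\ref{logseries}) yields
\[
\int_\rho^1N(0,sB)\,\frac{ds}{s}=-2\sum_{j\ge1}j^{-1}(L^jh_\rho)(0),\qquad \|(L^jh_\rho)(0)\|\le C\kappa_b^j .
\]
By dominated convergence $T$ exists, and
\begin{equation}\label{Tseries}
T=-2\sum_{j\ge1}j^{-1}(L^jh)(0),\qquad \|(L^jh)(0)\|\le C\kappa_b^j .
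\end{equation}
Minimizing over $b$ gives $\|T\|\le C\kappa/(1-\kappa)$, and hence $\|U\|\le C(1-\kappa)_+$.

Let $P_n\to P$ weakly. If $\kappa\ge1$ at $P$, the last bound shows that $U_{P_n}\to0=U_P$. Otherwise fix $b$ with $\kappa_b<1$ at $P$. Each term of (\ref{Tseries}) is the expectation of a bounded continuous function of finitely many independent copies of $x$, and so it converges. For large $n$ the series is dominated by a fixed geometric series. Thus $U_{P_n}\to U_P$.

Finally let $\delta=\|P-Q\|$, and label the distributions so that $a=1-\kappa_P\ge1-\kappa_Q$. If $a\le8\delta$, then both $\|U_P\|$ and $\|U_Q\|$ are at most $C\delta$. Otherwise there is a $b$ with $\kappa_b\le1-a/2$ at $P$, and hence with $\kappa_b\le1-a/4$ at $Q$. As $L_P-L_Q$ has norm at most $\delta$, the operator $L_P^j-L_Q^j$ has norm at most $j(1-a/4)^{j-1}\delta$ on $\mathcal F$. Applying this to $h_\rho$ and letting $\rho\to0$ gives $\|T_P-T_Q\|\le C\delta/a$. Since also $\|T_Q\|\le C/a$ and $|(1-\kappa_P)^2-(1-\kappa_Q)^2|\le4a\delta$, we obtain $\|U_P-U_Q\|\le C\delta$.

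\subsection*{Proof of Theorem~\ref{main}}

\emph{Existence and equivariance.} The entries of $\Delta B^{-T}XB^{-1}$ are polynomials in those of $S$, $B$ and $X$. By Lemma~\ref{blocks}, all the expectations are therefore finite. Also $\tau>0$, because $\kappa(B)\to0$ as $B\to0$.

To show that $V_1$ is positive definite we touch a graph from below by a paraboloid, a standard device in proofs of maximum principles. Let $\Omega$ be an open set which contains the origin and lies in the ball $|t|\le R$. Let $\Psi$ be smooth near its closure, with $\Psi\ge\Psi(0)+\gamma$ on its boundary for some $\gamma>0$. Then $\Psi(t)-\gamma|t|^2/(2R^2)$ attains its minimum over the closure at some $t_0\in\Omega$, and so
\begin{equation}\label{touch}
\nabla^2\Psi(t_0)\succeq\gamma R^{-2}I_p .
\end{equation}
We apply this to
\[
\Psi(t)=\int\psi(t+ru)\eta(u)\,du,\qquad \nabla^2\Psi(t)=r^{-2}N(t,rI_p).
\]

Since $S(P)$ is nonsingular, $P$ is not concentrated on a hyperplane. Otherwise it would be invariant under an affine map of determinant $2$, forcing $\det S(P)=0$. So $E(zz^T1_{\{|z|\le l\}})$ is positive definite for some $l$, and
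\[
1-|\phi(t)|^2=E(1-\cos t^Tz)>0,\qquad 0<|t|\le1/l .
\]
Choose $R<1/l$ such that $\phi$ has no zero in $|t|\le2R$, and let $\Omega=\{|t|<R\}$. Then $\psi(0)=0$ and $\psi$ is positive on the boundary of $\Omega$. As $\Psi\to\psi$ uniformly on the closure when $r\to0$, (\ref{touch}) applies for small $r$. Hence $M(t_0,rI_p)$ is positive definite, and by continuity so is $M$ on an open set of $(t,B)$. The integrand of $V_1$ is everywhere positive semi-definite, so that $V_1$ is positive definite. Thus $\nu$ is finite, and
\begin{equation}\label{sandwich}
c_0V_1/2\preceq\Sd\preceq c_0(V_1+K\|V_0\|I_p).
\end{equation}

Under $x\mapsto Ax+b$, the distribution of $(t,B)$ becomes that of $(A^{-T}t,A^{-T}B)$. The values of $M$, $U$, $\kappa$ and $B^TSB$ at corresponding arguments are unchanged. So $V_1$ and $V_0$ are affine equivariant and $\nu$ is invariant.

\medskip
\emph{Part 1: the linear form.} Under (\ref{model}) we have $\psi(t)=\sum_i\psi_i(A_i^Tt)$, where $\psi_i=-\log|\phi_{s_i}|^2\ge0$. If $m(t,B)>0$, each summand is finite and continuous on the ellipsoid $\{t+Bu:|u|\le1\}$, and $N=\sum_iN_i$ with
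\[
N_i=\int\psi_i\{A_i^T(t+Bu)\}\nabla^2\eta(u)\,du .
\]
Suppose that $A_i^TBv=0$. The first factor of the integrand is then constant on each chord of the unit ball parallel to $v$, while $(\nabla^2\eta)v$ integrates to zero along the chord. Hence $N_iv=0$. Being symmetric, $N_i$ is therefore of the form $B^TA_iDA_i^TB$ with $D$ symmetric.

Thus $B^{-T}NB^{-1}$ belongs to the linear space of matrices of the form (\ref{dec}). This space is closed under limits and integrals, and so it also contains $B^{-T}TB^{-1}$, $V_1$, $V_0$ and $\Sd$.

\medskip
\emph{Part 1: positivity.} Let all the sources be univariate. By equivariance assume that $S=I_p$. Discard any zero columns $A_i$, and rescale the sources so that the remaining ones are unit vectors $a_i$. Put
\[
\ell_i=|B^Ta_i|,\qquad f_i=|\phi_{s_i}|^2,\qquad \zeta_i=s_i-s_i',\qquad q_i=E\min(1,\zeta_i^2)>0 .
\]
By (\ref{ridge}) and (\ref{scale}), and since $\psi_i(0)=0$, we have $V_1=\sum_id_{1i}a_ia_i^T$ and $V_0=\sum_id_{0i}a_ia_i^T$, where
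\begin{align*}
d_{1i}&=E_S\left\{\Delta\,\ell_i^{-2}\,\lambda_+(M)\,m^2\int\psi_i(a_i^Tt+\ell_iy)\,\eta_1''(y)\,dy\right\},\\
d_{0i}&=\tau^{-1}E_S\left\{\Delta\,\ell_i^{-2}\,(1-\kappa)_+^2\int\psi_i(\ell_iy)\,\chi(y)\,dy\right\}.
\end{align*}
The integrands of the $d_{0i}$ are non-negative and sum to that of $\tr V_0$, so each $d_{0i}$ is finite.

Consider $d_{1i}$, with $m>0$. At every $s=a_i^Tt+\ell_iy$ with $|y|\le1$ we have $f_i(s)\ge m^2$. From $-\log f\le(1-f)/f$ it follows that
\[
m^2\psi_i(s)\le1-f_i(s)=E(1-\cos s\zeta_i)\le(2+s^2)q_i .
\]
Moreover $|s|\le|t|+\|B\|$, $\Delta\ell_i^{-2}\le\|B\|^{2p-2}$, and $M$ is bounded. Hence $|d_{1i}|\le C_1q_i$, where $C_1>0$ depends only on $p$ and $\eta$.

Next consider $d_{0i}$. The function $\int(1-\cos sy)\chi(y)\,dy$ is continuous, positive for $s\ne0$, of exact order $s^2$ at zero, and has a positive limit at infinity. It is therefore at least $C_0\min(1,s^2)$ for some $C_0>0$. Since $\psi_i\ge1-f_i$,
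\[
\ell_i^{-2}\int\psi_i(\ell_iy)\chi(y)\,dy\ge C_0\,\ell_i^{-2}E\min(1,\ell_i^2\zeta_i^2)\ge C_0\,q_i\min(1,\ell_i^{-2})\ge\frac{C_0\,q_i}{1+\tr(B^TB)} .
\]
By the definition of $\tau$, this gives $d_{0i}\ge C_0q_i$. In particular $V_0\succeq0$ and $\nu=0$. Take $K=2C_1/C_0$. The coefficient of $a_ia_i^T$ in $\Sd$ is then $c_0(d_{1i}+Kd_{0i})\ge c_0C_1q_i>0$.

\medskip
\emph{Parts 2 and 3.} Write $V_1$, $\tau V_0$ and $\tau$ as integrals with respect to $dt\,dB$. By Lemma~\ref{blocks}, the integrands are weakly continuous in $P$, and they are smooth in $S$. For $S$ in a small ball around $S(P)$, the integrands, their derivatives in $S$, and their total variation Lipschitz constants are all bounded by a fixed polynomial in $(t,B)$ times a fixed normal density. Dominated convergence and integration of the Lipschitz bounds give both claims for $V_1$, $\tau V_0$ and $\tau$. They carry over to $\Sd$, since (\ref{Sdec}) is a locally Lipschitz function of these quantities where $V_1$ is positive definite and $\tau>0$.

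\medskip
\emph{Part 4.} Fix $\varepsilon<\min\{\varepsilon^*(S,P),(\sqrt3-1)/2\}$, and let $Q=(1-\varepsilon)P+\varepsilon H$. No constant below depends on $H$. The matrix $S(Q)$ lies in a fixed compact set of positive definite matrices. Also
\[
\kappa_Q(B)\le2\varepsilon+E_P\min(2,|B^Tx|)\le1/2+\varepsilon<1
\]
for $B$ in a fixed neighbourhood of zero. So $\tau$ is bounded away from zero, and $V_1$ and $V_0$ are bounded. By (\ref{sandwich}) it remains to bound $V_1$ from below. For this we prove a lower bound on $M$, which does not involve $S$. As the contamination neighbourhoods are nested, we may assume in doing so that $1/3\le\varepsilon<(\sqrt3-1)/2$.

Then $2\varepsilon^2<1-2\varepsilon$, and we can choose $\delta>0$ with $2\delta<1-2\varepsilon$ and
\[
\gamma:=\log\frac{(1-\delta)^2(1-2\varepsilon-\delta)}{2\varepsilon^2+6\delta}>0 .
\]
Let
\[
\Omega=\{t:(1-\varepsilon)|\phi_P(t)|>\varepsilon+2\delta\}.
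\]
This open set contains the origin. By the Riemann--Lebesgue lemma it lies in some ball $|t|\le R$. Choose $r>0$ so that $|\phi_P(t)-\phi_P(t')|\le\delta$ whenever $|t-t'|\le2r$. Then $|\phi_Q|\ge\delta$ within distance $2r$ of the closure of $\Omega$. Define $\Psi$ as above from $\psi_Q$, and put
\[
\theta=\int\hat\eta(rx)\,H(dx)\in[0,1].
\]

We first bound $\Psi(0)$. For $|u|\le1$ we have $|\phi_Q(ru)|\ge1-\varepsilon-\delta+\varepsilon\,\mathrm{Re}\,\phi_H(ru)$, and the mean of $\mathrm{Re}\,\phi_H(ru)$ under $\eta$ is $\theta$. By concavity, for $-1\le y\le1$,
\[
2\log(1-\varepsilon-\delta+\varepsilon y)\ge(1+y)\log(1-\delta)+(1-y)\log(1-2\varepsilon-\delta).
\]
Hence
\begin{equation}\label{centre}
e^{-\Psi(0)}\ge(1-\delta)^{1+\theta}(1-2\varepsilon-\delta)^{1-\theta}\ge(1-\delta)^2(1-2\varepsilon-\delta)(1+\theta).
\end{equation}
The last step uses $1-2\varepsilon-\delta<e^{-1}$ and $e^\theta\ge1+\theta$.

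Now let $t$ be on the boundary of $\Omega$, so that $(1-\varepsilon)\phi_P(t)=(\varepsilon+2\delta)\omega$ with $|\omega|=1$. For $|u|\le1$, the numbers $\phi_Q(t+ru)$ and $\varepsilon\{\omega+\phi_H(t+ru)\}$ differ by at most $3\delta$, and both have modulus at most one. Their squared moduli therefore differ by at most $6\delta$. Furthermore,
\[
\left|\int\phi_H(t+ru)\eta(u)\,du\right|=\left|\int e^{it^Tx}\hat\eta(rx)\,H(dx)\right|\le\theta .
\]
By Jensen's inequality,
\begin{equation}\label{edge}
e^{-\Psi(t)}\le\int|\phi_Q(t+ru)|^2\eta(u)\,du\le\varepsilon^2(2+2\theta)+6\delta\le(2\varepsilon^2+6\delta)(1+\theta).
\end{equation}

Together (\ref{centre}) and (\ref{edge}) give $\Psi\ge\Psi(0)+\gamma$ on the boundary. By (\ref{touch}), there is a $t_0\in\Omega$ with $N(t_0,rI_p)\succeq r^2\gamma R^{-2}I_p$. On the set $|t-t_0|+\|B-rI_p\|\le r/2$ we have $m\ge\delta$ and
\[
N(t,B)=|\det B|^{-1}\int_{|s-t_0|\le2r}\psi_Q(s)\,(\nabla^2\eta)\{B^{-1}(s-t)\}\,ds ,
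\]
where $0\le\psi_Q\le-2\log\delta$. So $N$ is Lipschitz on this set, with a constant free of $H$ and $t_0$. It follows that
\[
M\succeq\tfrac12\,\delta^2r^2\gamma R^{-2}I_p
\]
on a ball of fixed radius around $(t_0,rI_p)$. All these balls lie in one compact set on which $B$ is nonsingular. On that set $\Delta$ and the normal density of $(t,B)$ are bounded away from zero. Hence the smallest eigenvalue of $V_1(Q)$ is bounded away from zero.

\subsection*{Proof of Corollary~\ref{concrete}}

The function $g$ is continuous with $g(0)=1$, and along the ray through $t$ it decreases to $\pr(t^Tz=0)<1/4$. By monotonicity and compactness of the unit sphere, there is an $R$ such that $g<1/4$ on the sphere $|t|=R$, and hence beyond it. So $S$ is well defined and positive definite. Equivariance follows by a change of variables.

If $P_n\to P$ weakly, then $g_n\to g$ locally uniformly. For large $n$ the same $R$ therefore serves for $P_n$, so that $P_n\in\mathcal P$ and $S(P_n)\to S(P)$. In the same way, $|g_Q-g_P|\le2\|Q-P\|$ gives $\|S(Q)-S(P)\|=O(\|Q-P\|)$.

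Let $P$ have a density, and let $Q=(1-\varepsilon)P+\varepsilon H$ with $\varepsilon<1/2$. Then
\[
(1-\varepsilon)^2g_P(t)\le g_Q(t)\le\varepsilon^2+\sup_cE_P\exp\{-(t^Tx-c)^2\}.
\]
The supremum tends to zero as $|t|\to\infty$, since thin slabs have uniformly small probability under $P$. As $\varepsilon^2<1/4<(1-\varepsilon)^2$, the function $(g_Q-1/4)_+$ is bounded away from zero on a fixed ball and vanishes outside another. Thus $Q\in\mathcal P$ and $\varepsilon^*(S,P)\ge1/2$. The corollary now follows from Theorem~\ref{main}.

\subsection*{Proof of Theorem~\ref{pairwise}}

For $\gamma\ne0$, change coordinates by putting $y_3=x_1+\gamma(x_3-\beta x_2)$ and $y_j=x_j$ for $j\ne3$. Let $f$ be a product probability density on $\Re^2$. Suppose that $P_0\le P$ is a measure under which the densities $f_1$ of $(y_1,y_2)$ and $f_3$ of $(y_3,y_2)$ are both at most $f$. The non-negative functions $f-f_1$ and $f-f_3$ have the same second marginal, $\ell(y_2)$ say.

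Form $Q$ by adding to $P_0$ the measure under which $(y_1,y_2,y_3)$ has density
\[
\frac{(f-f_1)(y_1,y_2)\,(f-f_3)(y_3,y_2)}{\ell(y_2)},
\]
with $0/0=0$, and any further coordinates are independent and uniform on $[0,1]$. Then $Q$ is a probability distribution with a density, under which both $(y_1,y_2)$ and $(y_3,y_2)$ have density $f$. So $x_2$ is independent of $x_1$, and also of $y_3$. The pairwise independence property and equivariance give
\[
V_{12}(Q)=0,\qquad V_{12}(Q)+\gamma\{V_{23}(Q)-\beta V_{22}(Q)\}=0 ,
\]
and hence $V_{23}(Q)=\beta V_{22}(Q)$. It remains to choose $f$ and $P_0$.

For part 1, let $f$ and $f_\gamma$ be the densities of $(y_1,y_2)$ and $(y_3,y_2)$ under $P$. The linear map which replaces $x_1$ by $y_3$ tends to the identity as $\gamma\to0$. Since $P$ has a density, $f_\gamma\to f$ in $L^1$. Let $P_0$ have density $\min(1,f/f_\gamma)$, evaluated at $(y_3,y_2)$, with respect to $P$. Then $f_1\le f$ and $f_3=\min(f,f_\gamma)$. For small $\gamma$ the mass of $P_0$ is at least $1-\varepsilon$, so that $\|Q-P\|\le2\varepsilon$. Under $Q$, the variables $y_1,y_2,y_3$ are distributed as $x_1,x_2,x_1$ are under $P$. This gives the statement about moments.

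For part 2, take $P_0=(1-\varepsilon)P$, and let $f$ be the $N_2(0,\sigma^2I_2)$ density with $1<\sigma^2<(1-\varepsilon)^{-1}$. For small $\gamma$, the covariance matrix $\Sigma$ of either pair under $P$ satisfies $\Sigma\preceq\sigma^2I_2$ and $(1-\varepsilon)(\det\Sigma)^{-1/2}\le\sigma^{-2}$. Thus $f_1,f_3\le f$. If $V(Q)$ is positive definite, then $V_{33}(Q)\ge\beta^2V_{22}(Q)$. As $\beta$ and $\varepsilon$ are arbitrary, the breakdown point is zero.

For part 3, let $\pr(J=j)=2^{-j-1}$ for $j\ge0$. Following Example 2.6 of Puccetti et al.\ (2019), let $G_0$ be the distribution of $(2^J,2^J,-2^{J+1})$. Let $G_1$ be the equal mixture of the distributions of $(2^{J+1},1,-2^{J+1})$ and $(1,2^{J+1},-2^{J+1})$. These two distributions have the same univariate marginals, and the components sum to $b$ under $G_b$.

Let $b_1,b_2,\ldots$ be independent fair binary digits. Given these, let $\xi_n\sim G_{b_n}$ independently. Put
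\[
(x_1,x_2,x_3)=\sum_{n\ge1}2^{-n}\xi_n+(g_1,g_2,-g_1-g_2),
\]
where $g_1$, $g_2$ and any further components of $x$ are independent standard normal variables, independent of the rest. The series converges almost surely since $\sup_nE|\xi_n|^{1/2}<\infty$.

The sum $x_1+x_2+x_3=\sum_n2^{-n}b_n$ is uniform on $[0,1]$, and given the $\xi_n$ the pair $(x_1,x_2)$ has a density. So $x$ has a density. For $j\le3$, the conditional distribution of $x_j$ given the digits does not depend on them, and hence $x_j$ is independent of the sum. With $a=e_1+e_2+e_3$, equivariance gives $a^TV(x)e_j=0$ for $j=1,2,3$ if $V(x)$ exists. Adding these equations yields $a^TV(x)a=0$.

\subsection*{Proofs of Corollaries~\ref{fa}, \ref{iv} and \ref{dag}}

Corollary~\ref{fa} is Definition~\ref{decdef} with the columns of $(\Lambda,I_p)$ as the $A_i$.

For Corollary~\ref{iv}, (\ref{dec}) shows that the $(w,\epsilon)$ block of $V$ at $(x^T,\epsilon^T)^T$ is zero. The result follows by equivariance.

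For Corollary~\ref{dag}, write $x=A\epsilon$, where $A$ consists of rows of $(I-\Gamma)^{-1}$. Then $V(x)=ADA^T$ with $D$ positive diagonal, which is the covariance matrix of $x$ when $\epsilon$ is normal with covariance matrix $D$. In that model d-separation implies conditional independence (Lauritzen, 1996, Chapter 3), and hence a zero partial correlation.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015). Heavy-tailed independent component analysis. \emph{Proc.\ FOCS 2015}. arXiv:1509.00727.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Chen, R. and Shepp, L. A. (1983). On the sum of symmetric random variables. \emph{Amer.\ Statist.} 37, 237.
\item Comon, P. and Rajih, M. (2006). Blind identification of under-determined mixtures based on the characteristic function. \emph{Signal Process.} 86, 2271--2281.
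\item D\"umbgen, L., Pauly, M. and Schweizer, T. (2015). $M$-functionals of multivariate scatter. \emph{Statist.\ Surv.} 9, 32--105.
\item D\"umbgen, L. and Tyler, D. E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand.\ J.\ Statist.} 32, 247--264.
\item Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proc.\ STOC 2014}. arXiv:1306.5825.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Markatou, M., Horowitz, J. L. and Lenth, R. V. (1995). Robust scale estimation based on the empirical characteristic function. \emph{Statist.\ Probab.\ Lett.} 25, 185--192.
\item Nordhausen, K. and Tyler, D. E. (2015). A cautionary note on robust covariance plug-in methods. \emph{Biometrika} 102, 573--588. Numbering follows arXiv:1404.0860.
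\item Oja, H., Sirki\"a, S. and Eriksson, J. (2006). Scatter matrices and independent component analysis. \emph{Austrian J.\ Statist.} 35, 175--189.
\item Podosinnikova, A., Perry, A., Wein, A., Bach, F., d'Aspremont, A. and Sontag, D. (2019). Overcomplete independent component analysis via SDP. arXiv:1901.08334.
\item Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. \emph{J.\ Theoret.\ Probab.} 32. Numbering follows arXiv:1704.02660.
\item Roelant, E., Van Aelst, S. and Croux, C. (2009). Multivariate generalized S-estimators. \emph{J.\ Multivariate Anal.} 100, 876--887.
\item Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.
\item Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Process.} 80, 897--902.
\end{list}

\end{document}
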